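# No Spare Centers: Dichotomies for Simultaneous Clustering and Imputing under Fixed Missingness Patterns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simultaneous clustering and imputing (SCI) fills the nulls of a table and selects at most κ centers so as to minimize the clustering cost. Known guarantees, apart from the case of two missingness patterns, either exceed this budget or take time exponential in κ. We determine when neither concession is needed. The family of missingness patterns is fixed, κ is part of the input, each attribute carries an arbitrary metric, and a null may take any value observed in its column. Our results are as follows. (1) For squared distances, and every power above one, there is a randomized polynomial-time constant-factor approximation if the family avoids cycles and four explicit small configurations. For every other family, some ratio $n^{\Omega(1)}$ is NP-hard. The tractable side includes all monotone families. (2) For unsquared distances the boundary is different. A randomized polylogarithmic approximation exists for γ-acyclic families, and ratio $n^{1-\xi}$ is NP-hard otherwise, for every $\xi>0$. (3) For purely categorical tables, a constant factor is achievable for β-acyclic families, and any finite factor is NP-hard otherwise. All algorithms use at most κ centers.

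## 1 INTRODUCTION

Imputing a table before clustering it fixes the missing values without regard to their effect on the clusters. Sun et al. [21] therefore optimize the fillings and κ centers together. They show that this problem is NP-hard, formulate it as an integer program, and round its linear relaxation. Their rounding opens centers until every tuple is covered, so it does not keep the budget κ.

This difficulty is inherent. For unrestricted missing data it is NP-hard even to decide whether κ centers achieve cost zero [17]. Approximation schemes exist when tuples have few nulls, but they take time exponential in κ [3, 11].

In many tables, however, the nulls follow a few patterns. Patients drop out of a study, or several sources each record their own block of attributes. We ask which families of patterns permit a polynomial-time approximation that respects the budget. The answer depends on whether distances are squared.

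**Example 1.** *Suppose that $M$ tuples take the values $0,\frac1M,\dots,\frac{M-1}{M}$ on one attribute, and that they need separate centers because they differ on another. Let the available centers have values $0,\frac1M,\dots,1$ on the first attribute. Moving every tuple to the next center frees the center at $0$. This costs $1$ with unsquared distances, but only $1/M$ with squared distances. Squaring thus lets an unused center be passed over a long distance almost for free. Section 3.2 turns such transfers into hardness proofs for families that are approximable without squaring.*

### 1.1 Contributions

The following results concern a fixed pattern family, with whole columns as imputation candidates.

(1) We classify all families for squared distances under arbitrary attribute metrics (Theorem 2). Each admits a constant factor or is NP-hard to approximate within a polynomial factor. The classification also holds for Euclidean k-means with missing blocks of coordinates.

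(2) The algorithm behind this classification rounds an LP through two network flows (Section 4). To our knowledge, it is the first polynomial-time constant-factor approximation within the budget, for unbounded κ, even for three nested patterns. It applies to both k-median and k-means.

(3) We classify all families for the unsquared objective of [21], separating polylogarithmic from nearly linear ratios (Theorem 3). We also classify them for categorical tables (Theorem 4). Both algorithms rest on one dynamic program (Section 5).

## 2 PROBLEM STATEMENT

This section defines the problem and states the three classifications.

### 2.1 Preliminaries

A table $I=(t_1,\dots,t_n)$ has a schema $R$ of $m$ attributes and may contain duplicates. The *pattern* $P_i\subseteq R$ of $t_i$ is its set of non-null attributes, assumed nonempty.

The domain $D_A$ of an attribute $A$ is the set of values observed in its column, or one dummy value if there are none. The input gives a metric $d_A\le1$ on $D_A$. The attribute is *categorical* if distinct values have distance 1. The tuple distance $\Delta$ is a fixed $L^p$ norm of the attribute distances. Fix also a rational power $z\ge1$.

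**Problem 1.** *For a fixed family $\mathcal P$ of patterns, the input of $\mathrm{SCI}_z(\mathcal P)$ is an integer $1\le\kappa\le n$ and a table whose patterns belong to $\mathcal P$. The task is to fill each null from its domain, obtaining $t_1',\dots,t_n'$, and to choose a set $C$ of at most κ filled tuples minimizing $\sum_i\Delta(t_i',C)^z$.*

The case $z=1$ is the problem of [21] with whole domains as candidates.

Let $\Omega=\prod_A D_A$, so $|\Omega|\le n^m$, and let $d_P(x,y)=\max_{A\in P}d_A(x[A],y[A])$. We regard each $t_i$ as a point of Ω by filling it arbitrarily. For $C\subseteq\Omega$, put

$$\mathrm{cost}(C)=\sum_i d_{P_i}(t_i,C)^z ,$$

and let OPT be the minimum over $|C|\le\kappa$.

**Lemma 1.** *Every solution of Problem 1 has value at least OPT. Any $C\subseteq\Omega$ with $|C|\le\kappa$ can be turned in polynomial time into a solution of value at most $(2m)^z\,\mathrm{cost}(C)$.*

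*Proof.* The first claim follows from $d_{P_i}\le\Delta$. For the second, assign each tuple to a nearest center. In the cluster of $c$, let $t_l$ minimize $d_{P_l}(t_l,c)$. Fill $t_l$ from $c$, call the result $c'$, and fill the rest of the cluster from $c'$. Each $t_i$ in the cluster satisfies $d_R(c,c')\le d_{P_i}(t_i,c)$. Hence $\Delta(t_i',c')\le m\,d_{P_i}(t_i,c')\le 2m\,d_{P_i}(t_i,c)$. ∎

From now on we work with cost and OPT.

### 2.2 Configurations and Main Results

A family $\mathcal P$ *contains* a configuration if the letters of the configuration can be identified with distinct attributes so that each of its sets is the restriction of some pattern to those attributes. We use the following configurations.

| Name | Sets |
|---|---|
| cycle ($k\ge3$) | $A_1A_2,\ A_2A_3,\ \dots,\ A_kA_1$ |
| $F_1$ | $BX,\ BY,\ BXY$ |
| $F_2$ | $BX,\ BY,\ BZ$ |
| $F_3$ | $B,\ ABX,\ ABY$ |
| $F_4$ | $A,\ B,\ AB,\ ABX$ |

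**Definition 1.** *A family is* β-acyclic *if it contains no cycle. It is* γ-acyclic *if it also does not contain $F_1$. It is* zigzag *if it contains none of the configurations above.*

The first two notions are Fagin's [13]; see also [2]. Zigzag families include every monotone family (a chain under inclusion), every family of two patterns, and every family on two attributes.

Let $\bar{\mathcal P}$ consist of $\emptyset$ and all intersections of one or more patterns. Let $h\le m$ be the largest number of nonempty sets in a chain of $\bar{\mathcal P}$. Ratios of randomized algorithms refer to expected cost.

**Theorem 2.** *Fix $\mathcal P$ and $z>1$. If $\mathcal P$ is zigzag, then $\mathrm{SCI}_z(\mathcal P)$ has a randomized polynomial-time algorithm with constant ratio $2^{O(zm)}$. Otherwise, for some $\xi>0$, approximation within $n^{\xi}$ is NP-hard. The algorithm also works for $z=1$.*

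**Theorem 3.** *Fix $\mathcal P$. If it is γ-acyclic, then $\mathrm{SCI}_1(\mathcal P)$ has a randomized polynomial-time algorithm with ratio $O(\log^h n)$. Otherwise approximation within $n^{1-\xi}$ is NP-hard for every $\xi>0$.*

**Theorem 4.** *Fix $\mathcal P$ and $z\ge1$, and let all attributes be categorical. If $\mathcal P$ is β-acyclic, then $\mathrm{SCI}_z(\mathcal P)$ has a deterministic polynomial-time constant-factor approximation. Otherwise it is NP-hard to decide whether the optimum is zero.*

## 3 HARDNESS ANALYSIS

We reduce from an NP-complete problem of Colbourn [9]: given a tripartite graph with parts $V_1,V_2,V_3$, can its edges be partitioned into triangles? We may assume that each pair of parts spans the same number $q\ge2$ of edges, and that every edge lies in a triangle.

Each reduction uses one pattern for each set of a configuration. Attributes outside the configuration receive a single value and play no role.

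### 3.1 Obstructions for Every Power

**Lemma 5.** *Let $z\ge1$. If $\mathcal P$ contains a cycle, then deciding whether $\mathrm{OPT}=0$ is NP-hard, even for categorical attributes. If $\mathcal P$ contains $F_1$, then approximation within $n^{1-\xi}$ is NP-hard for every $\xi>0$.*

*Proof.* Set $\kappa=q$.

For a cycle of length $k$, subdivide each edge from $V_3$ to $V_1$ by new vertices in layers $V_4,\dots,V_k$. Each edge between cyclically consecutive layers $j,j+1$ becomes a tuple on $A_jA_{j+1}$. Every pattern has $q$ distinct tuples. At cost zero, each center therefore matches exactly one tuple of each pattern, and the centers partition the edges into subdivided triangles. Conversely, a triangle partition gives cost zero.

For $F_1$, let $X$ and $Y$ be categorical with values in $V_1$ and $V_3$. Let $B$ take values in $V_2$, at mutual distance $1/M$. Each edge touching $V_2$ gives $\lceil M^z\rceil$ copies of a tuple on $BX$ or $BY$. Each edge between $V_1$ and $V_3$ gives one tuple on $BXY$, with an arbitrary $B$-value.

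A triangle partition has cost at most $qM^{-z}$. A solution of cost below 1 matches both endpoints of every edge, so it is a triangle partition. The gap is $M^z/q$, while $n=O(qM^z)$. Take $M$ to be a sufficiently large power of $q$. ∎

### 3.2 Obstructions for Powers Above One

**Lemma 6.** *Let $z>1$. If $\mathcal P$ contains $F_2$, $F_3$ or $F_4$, then for some $\xi>0$ approximation within $n^\xi$ is NP-hard.*

*Proof.* Call the edges of the tripartite graph *elements*. They form three classes $U,V,W$ of size $q$. Its $N\ge q$ triangles are triples $\tau=(u,v,w)$, and two triples share at most one element. We seek a *perfect matching*: a set of triples covering each element exactly once.

Put $H=N^2$, $\theta=1/H$ and $M=H^{\lceil (z+1)/(z-1)\rceil}$. Join each triple to its three elements by segments of length 1. Let Γ be the set of points at multiples of $1/M$ along these segments, with shortest-path distances truncated at 1.

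We use three kinds of repeated tuples, called *demands*.

| Kind | Copies | Distance in a yes-instance | Distance forced by cost $<1$ |
|---|---|---|---|
| pin | $\lceil M^z\rceil$ | $0$ | $0$ |
| short | $\lceil(2H)^z\rceil$ | $\le 3/M$ | $<\theta/2$ |
| long | $\lceil 2^z\rceil$ | $\le\theta$ | $<1/2$ |

The last column follows from the numbers of copies, since all positive distances will be at least $1/M$. There will be $O(NM)$ short demands and $O(N)$ long demands. Attaining the third column therefore gives cost

$$O\big(NM(H/M)^z+NH^{-z}\big)=O(1/N).$$

Since $n=N^{O(1)}$, it suffices to prove two statements in each case. A perfect matching attains the third column, and a solution of cost below 1 yields a perfect matching.

The attributes $X,Y,Z$ are categorical *tags*. Each occurs in at most one set of the configuration, and the demands of that pattern receive distinct tag values. A center thus serves at most one demand of a tagged pattern. Conversely, any assignment obeying this rule can be realized by copying the tags to the centers.

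**Case $F_2$.** Attribute $B$ takes values in Γ. Let $S_\tau$ consist of the points on the three segments of τ that have distance at least θ from its elements. These sets have a common size $s$ and mutual distances at least $2\theta$.

Each of the three patterns has a short demand at every point of every $S_\tau$. In addition, $BX$, $BY$ and $BZ$ have long demands at the elements of $U$, $V$ and $W$, respectively. Set $\kappa=Ns+q$.

Given a perfect matching, place a center at every point of every $S_\tau$, and a second center at τ for each matched triple. For each pattern and each matched τ, consider the segment joining τ to its element of the corresponding class. Move the short demands on this segment one step toward τ. The freed tip of $S_\tau$ serves the long demand.

Now suppose the cost is below 1. Each pattern has κ demands, so each center serves exactly one demand of each pattern. No center is within distance less than $1/2$ of two elements. Every center therefore serves a short demand and lies within $\theta/2$ of a unique $S_\tau$.

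Suppose $s+e_\tau$ centers lie near $S_\tau$. In each pattern, exactly $s$ of them serve short demands and $e_\tau$ serve long demands. Those long demands are at distance below 1 from $S_\tau$, so they are elements of τ. Hence $e_\tau\in\{0,1\}$, and the triples with $e_\tau=1$ form a perfect matching.

**Case $F_3$.** Attribute $B$ takes values in Γ. Attribute $A$ is categorical, with the triples as its values.

For $\tau=(u,v,w)$, let $S_\tau$ now consist of the points on its three segments at distance at least θ from $v$ and $w$, and at least $2/M$ from $u$. Again let $s=|S_\tau|$. On all but one of the $\deg(u)$ segments at $u\in U$, mark the point at distance $1/M$ from $u$. Let $G_u$ consist of these marked points and the sets $S_\tau$ with $u\in\tau$. Then

$$|G_u|=\deg(u)(s+1)-1 .$$

Pattern $B$ has a pin at each point of $V\cup W\cup\bigcup_uG_u$. Let $\kappa=N(s+1)+q$, which is the number of pins. For each τ, both $ABX$ and $ABY$ have a short demand with $A=\tau$ at every point of $S_\tau$. Also with $A=\tau$, pattern $ABX$ has a long demand at $v$, and $ABY$ has one at $w$.

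Given a perfect matching, place the centers at the pins. A matched triple takes the centers in $S_\tau\cup\{v,w\}$, which serve all its demands exactly. An unmatched triple takes the centers in $S_\tau$ and one marked point at $u$. For $ABX$, move the short demands one step along the route from the tip near $v$ to this marked point. The freed tip serves $v$. Treat $ABY$ and $w$ in the same way.

Now suppose the cost is below 1. The centers correspond bijectively to the pins. Let $C_\tau$ be the set of centers with $A=\tau$. Then $|C_\tau|\ge s+1$, and every center serving a short demand of τ lies in $G_u$.

If $|C_\tau|=s+1$, each center of $C_\tau$ serves a demand of both tagged patterns. These two demands cannot both be long, so all of $C_\tau$ lies in $G_u$. By the size of $G_u$, every $u$ thus belongs to a triple with $|C_\tau|\ge s+2$. By the value of κ, it belongs to exactly one such triple, and equality holds. Select these $q$ triples.

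The $2q$ centers in $V\cup W$ belong to selected triples. Each selected triple has at least $s$ centers in its $G_u$, so it has exactly $s$ there and exactly two in $V\cup W$. In both tagged patterns, its short demands exhaust the former. Its long demands must therefore be served by the centers at $v$ and $w$. Hence the selected triples are disjoint.

**Case $F_4$.** Both $A$ and $B$ take values in Γ. For $\tau=(u,v,w)$ and $0\le j\le2M$, let $\pi_\tau(j)\in\Gamma^2$ be the pair of points reached after $j$ steps along the routes $u,\tau,v$ and $u,\tau,w$. Thus $\pi_\tau$ runs from $(u,u)$ to $(v,w)$. Put

$$T_u=\{\pi_\tau(j):u\in\tau,\ 0\le j<2M\},\qquad T=\bigcup_uT_u .$$

Two triples with different $U$-elements also differ in $V$ or in $W$, so their routes are disjoint in one coordinate. Distinct sets $T_u$ therefore have distance 1.

Pattern $AB$ has pins on $T$, pattern $A$ has pins on $V$, and pattern $B$ has pins on $W$. Pattern $ABX$ has a short demand at every point of $T$, and a second one at each $(u,u)$. Set $\kappa=|T|+q$.

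Given a perfect matching, place centers on $T$ and at $(v,w)$ for each matched triple. Along each matched route, move one demand from $\pi_\tau(j)$ to $\pi_\tau(j+1)$ for every $j<2M$.

Now suppose the cost is below 1. Then $|T|$ centers lie on $T$, and none of them satisfies a pin of pattern $A$ or $B$. The other $q$ centers are therefore pairs $(v,w)$ that use each element of $V\cup W$ once. The set $T_u$ carries $|T_u|+1$ tagged demands, so one of these pairs is within $\theta/2$ of it. This forces $(u,v,w)$ to be a triple. Different elements $u$ use different pairs, which gives a perfect matching. ∎

Lemmas 1, 5 and 6 prove all hardness claims of Theorems 2–4.

**Remark.** The metrics above are nearly Euclidean. A uniform metric is a regular simplex. For Γ, map triples and elements to distinct unit coordinate vectors and interpolate linearly along the segments. Every distance changes by a factor between $1/\sqrt2$ and $\sqrt2$.

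Moreover, moving an attribute of a center to the nearest observed value at most doubles its distance to every observed value. Theorems 2 and 3 thus hold when attributes are blocks of Euclidean coordinates of arbitrary dimension and centers are unrestricted. For $z=2$ this is the usual k-means objective on observed entries [8]. We do not claim Lemma 6 when every attribute is a single real number.

## 4 APPROXIMATION VIA LP RELAXATION

This section proves the positive part of Theorem 2, for any $z\ge1$. We first decompose a zigzag family into simple pieces. A first rounding then turns an LP solution into fractional covers of balls with small radii (Proposition 8). A second rounding turns those covers into κ centers (Proposition 9).

### 4.1 Structure of Zigzag Families

A *vee* is a family partitioned into a *left chain* and a *right chain*, together with a set $Q$ contained in all its patterns. Every left pattern must intersect every right pattern exactly in $Q$. One chain may be empty.

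Let $\mathcal P_B$ be the set of patterns containing attribute $B$. The inclusion-maximal sets among the $\mathcal P_B$ are the *pieces* of $\mathcal P$. There are at most $m$ pieces.

**Lemma 7.** *Let $\mathcal P$ be zigzag. Then every piece is a vee, every pattern lying in two pieces is inclusion-maximal in $\mathcal P$, and the incidence graph between pieces and patterns is a forest.*

*Proof.* If three patterns share an attribute, at most one of their pairwise intersections is larger than their common intersection. Otherwise they would form $F_1$.

Fix $B$ and let $Q=\bigcap\mathcal P_B$. We claim that incomparable $P,P'\in\mathcal P_B$ satisfy $P\cap P'=Q$. If not, some $A\in P\cap P'$ is missing from some $P''\in\mathcal P_B$. The observation above gives $P''\cap P=P''\cap P'$. Attributes $X\in P\setminus P'$ and $Y\in P'\setminus P$ then lie outside $P''$, and we obtain $F_3$.

The nonempty sets $P\setminus Q$ with $P\in\mathcal P_B$ are thus pairwise nested or disjoint. No three are pairwise disjoint, since $F_2$ is excluded. None contains two disjoint ones, since $F_1$ is excluded. They therefore form at most two chains, with disjoint unions. If $Q$ is itself a pattern, add it to either chain. So $\mathcal P_B$ is a vee.

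Next, let $\mathcal P_A\ne\mathcal P_B$ be pieces. Choose $S\in\mathcal P_A\setminus\mathcal P_B$ and $S'\in\mathcal P_B\setminus\mathcal P_A$. Suppose distinct patterns $P,P'$ belong to both pieces, with $X\in P'\setminus P$. If $X$ lies in $S$ or $S'$, that pattern forms $F_1$ with $P$ and $P'$ on the attributes $A,B,X$. Otherwise $S,S',P,P'$ form $F_4$. Hence at most one pattern contains both $A$ and $B$, and such a pattern is maximal.

Finally, a shortest cycle in the incidence graph is chordless, and by the previous paragraph it passes through at least three pieces. Their defining attributes would give a cycle configuration. ∎

### 4.2 Rounding to Fractional Covers

Let $\mathrm{ball}_P(x,r)=\{\omega\in\Omega:d_P(x,\omega)\le r\}$. Solve the LP

$$\min\sum_{i,\omega}y_{i\omega}\,d_{P_i}(t_i,\omega)^z\quad\text{s.t.}\quad\sum_\omega y_{i\omega}=1,\quad 0\le y_{i\omega}\le\mu(\omega),\quad\sum_\omega\mu(\omega)=\kappa .$$

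Rounding its coefficients to rationals loses only a constant, which we ignore. Define the *deficit*

$$\delta_P(x,r)=\max\{0,\,1-\mu(\mathrm{ball}_P(x,r))\}.$$

Each tuple uses its nearest unit of mass, so

$$\sum_i\int_0^\infty\delta_{P_i}(t_i,r)\,zr^{z-1}\,dr\le\mathrm{OPT}.\tag{1}$$

**Proposition 8.** *Let $K=5^{h+3}$. For each piece, one can sample in polynomial time a measure $\mu'$ on Ω of total mass κ such that, for all patterns $P$ of the piece, all $x\in\Omega$ and all $r\ge0$,*

$$\Pr\big[\mu'(\mathrm{ball}_P(x,Kr))<1\big]\le2(h+1)^2\,\delta_P(x,r).$$

*Proof.* Put $\eta=1/(2h+2)$. Let $\rho_P(x)$ be the least $r$ with $\delta_P(x,r)\le\eta$. Note that $\rho_P\le\rho_{P'}$ whenever $P\subseteq P'$.

**Step 1: anchors.** An anchor $a$ has a pattern $P_a$, a point $x_a$, and a radius $\rho_a=\rho_{P_a}(x_a)$. We choose anchors separately for the two chains, working from the largest pattern downward.

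At pattern $P$, define

$$g_P(x)=\min_{b\ne b'}\ \max\{d_P(x,x_b),\,d_P(x,x_{b'}),\,\rho_b,\,\rho_{b'}\}.$$

The minimum ranges over pairs of anchors of this chain with $P_b=P_{b'}\supsetneq P$. It is $\infty$ if there is no such pair. The function $g_P$ is 1-Lipschitz for $d_P$.

Scan Ω in nondecreasing order of $\rho_P$. Make $x$ a $P$-anchor unless $g_P(x)\le4\rho_P(x)$ or an earlier $P$-anchor is within $d_P$-distance $4\rho_P(x)$. Afterward, every $x$ satisfies

$$g_P(x)\le4\rho_P(x),\quad\text{or some $P$-anchor $a$ has } d_P(x,x_a)\le4\rho_P(x)\text{ and }\rho_a\le\rho_P(x).\tag{2}$$

For a $P$-anchor $a$, let

$$\lambda_a=\tfrac14\min\Big\{g_P(x_a),\ \min_{a'\ne a}d_P(x_a,x_{a'})\Big\},$$

where $a'$ ranges over $P$-anchors. The value $\infty$ is allowed. By the selection rule, $\lambda_a>\rho_a$. The balls $\mathrm{ball}_P(x_a,\lambda_a)$ of the $P$-anchors are pairwise disjoint.

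Let $E_a$ be the unit of μ-mass in this ball nearest to $x_a$, or all its mass if there is less than one unit. Split the atoms of μ into co-located copies so that every $E_a$ is a set of atoms. For every $r\ge0$,

$$\mu\{\omega\in E_a:d_P(x_a,\omega)>r\}\le\delta_P(x_a,r),\qquad\text{and}\qquad 1-\mu(E_a)\le\delta_P(x_a,r)\ \text{ if } r\le\lambda_a.\tag{3}$$

In particular, $1-\eta\le\mu(E_a)\le1$.

**Step 2: the network.** For each atom ω, send flow $\mu(\omega)$ from a source to a sink through the anchors $a$ with $\omega\in E_a$. Visit the left anchors by decreasing pattern, and then the right anchors by increasing pattern. Use separate arcs for each atom.

Every source–sink path in the resulting network visits at most one anchor per pattern. It has exactly one *middle arc*, which goes from the source or a left anchor to a right anchor or the sink.

The *inner arcs* of a right anchor are its incoming arcs. Those of a left anchor are its outgoing arcs. An inner arc of $a$ belonging to atom ω has, at $a$, the *label*

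$$\max\{\rho_a,\ d_{P_a}(x_a,\omega)\}\le\lambda_a .$$

Every path defines a *center* $c\in\Omega$. Start with the atom of its middle arc. For each attribute outside $Q$ that occurs in a visited pattern, copy the value of the visited anchor with the smallest pattern containing that attribute. The two chains share no attribute outside $Q$, so this is well defined. By symmetry, we analyze only the right chain.

Consider an arc between right anchors $a$ and $b$, with label $\ell$ at $b$. We claim that

$$d_{P_a}(x_a,x_b)\le4\ell.\tag{4}$$

Write $P=P_a$. The atom of the arc gives $d_P(x_a,x_b)\le\lambda_a+\ell$. Also $\rho_P(x_b)\le\rho_b\le\ell$. Apply (2) to $x_b$. If it supplies the anchor $a$, then (4) holds. In every other case, the definition of $\lambda_a$ gives

$$4\lambda_a\le d_P(x_a,x_b)+4\ell\le\lambda_a+5\ell .$$

The first inequality shows that $\lambda_a$ is finite. Hence $\lambda_a\le5\ell/3$, and (4) holds again.

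Suppose a path visits right anchors $b_1,b_2,\dots$ with labels $\ell_1,\ell_2,\dots$. By (4) and the triangle inequality, for $j\le i$,

$$d_{P_{b_j}}(x_{b_j},x_{b_i})\le4(\ell_{j+1}+\dots+\ell_i),\qquad d_{P_{b_i}}(x_{b_i},c)\le4(\ell_1+\dots+\ell_i).\tag{5}$$

**Step 3: rounding the flow.** We sample a flow of value κ in multiples of η. At every anchor we control the total flow and, for each threshold, the flow on inner arcs with labels above that threshold. Each of these quantities is rounded to an adjacent multiple of η, and its expectation is preserved.

To do so, replace each right anchor by a directed path and attach its inner arcs in decreasing order of label. The arcs of this path carry exactly the required sums. Treat left anchors symmetrically. Now bound every arc by its current flow rounded down and up to multiples of η. By integrality of the flow polytope, the current flow is a convex combination of such rounded flows of value κ. This combination can be computed in polynomial time, and we sample from it.

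Decompose the sampled flow into paths of weight η. Let $\mu'$ place the weight of each path at its center.

**Step 4: one anchor.** Write the right chain as $P^1\subset P^2\subset\cdots$. Fix an anchor $b$ with pattern $P^J$ and a radius $r\ge\rho_b$. Put $\delta=\delta_{P^J}(x_b,r)\le\eta$ and $r_j=5^{J-j}r$.

For $j\le J$, call a $P^j$-anchor $a$ a *partner* if

$$d_{P^j}(x_a,x_b)\le r_j-r\quad\text{and}\quad\lambda_a>r_j .$$

Such an anchor has $x_b\in\mathrm{ball}_{P^j}(x_a,\lambda_a)$, so there is at most one partner for each $j$. Call its inner arcs *bad* if their labels exceed $r_j$.

For a partner, $\mathrm{ball}_{P^j}(x_a,r_j)$ contains $\mathrm{ball}_{P^J}(x_b,r)$. Thus $\delta_{P^j}(x_a,r_j)\le\delta$ and $\rho_a\le r_j$. By (3), its bad arcs initially carry flow at most δ. After rounding they carry at most η, and they carry a positive amount with probability at most $\delta/\eta$.

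Consider a path through $b$ with no bad arc. We show by downward induction on $j\le J$ that its $P^j$-anchor $a$, if present, has label at most $r_j$. The induction hypothesis and (5) give

$$d_{P^j}(x_a,x_b)\le4\sum_{j<i\le J}r_i=r_j-r .$$

A label above $r_j$ would therefore make $a$ a partner and the arc bad. This proves the claim. By (5), the center of the path is within $d_{P^J}$-distance $5^hr$ of $x_b$.

There are at most $h$ partners. Using (3) for the total flow through $b$, we obtain two facts.

(a) The paths through $b$ with centers in $\mathrm{ball}_{P_b}(x_b,5^h\rho_b)$ always have total weight at least $1-\eta-h\eta=\frac12$.

(b) If $\rho_b\le r\le\lambda_b$, then $\mu'(\mathrm{ball}_{P_b}(x_b,5^hr))\ge1$, except with probability at most $(h+1)\,\delta_{P_b}(x_b,r)/\eta$.

**Step 5: an arbitrary point.** Fix $P$. Call $x$ *$s$-safe* if two distinct anchors with a common pattern $P'\supseteq P$ in the chain of $P$ have radii at most $s$ and lie within $d_P$-distance $s$ of $x$. No path visits both anchors. By (a), we then always have $\mu'(\mathrm{ball}_P(x,(5^h+1)s))\ge1$. For a $P$-anchor $b$ with finite $\lambda_b$, the point $x_b$ is $4\lambda_b$-safe.

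Now fix $x$ and $r$. Note that $(h+1)/\eta=2(h+1)^2$. If $r<\rho_P(x)$, the claimed bound exceeds 1. Otherwise, by (2), either $x$ is $4r$-safe, or a $P$-anchor $b$ has $d_P(x,x_b)\le4r$ and $\rho_b\le r$.

In the latter case, if $\lambda_b<5r$, then $x$ is $24r$-safe. If $\lambda_b\ge5r$, apply (b) with radius $5r$, using $\delta_P(x_b,5r)\le\delta_P(x,r)$. In all cases the resulting ball lies in $\mathrm{ball}_P(x,Kr)$. ∎

### 4.3 Rounding to κ Centers

Apply Proposition 8 to every piece. Let $\sigma_P(x)$ be the least $r$ such that $\mathrm{ball}_P(x,r)$ has mass at least 1 under the sampled measure of every piece containing $P$.

**Proposition 9.** *In polynomial time one can find $C\subseteq\Omega$ with $|C|\le\kappa$ such that $d_P(x,C)\le20\,\sigma_P(x)$ for all $P\in\mathcal P$ and $x\in\Omega$.*

*Proof.* We first select *leaders*. A leader $b$ has a pattern $P_b$, a point $x_b$, a radius $\sigma_b=\sigma_{P_b}(x_b)$, and the ball $\mathrm{ball}_{P_b}(x_b,\sigma_b)$.

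Process each chain from its largest pattern downward. At $P$, scan Ω in nondecreasing order of $\sigma_P$, breaking ties in a fixed way. Make $x$ a leader unless an earlier leader $b$ of this chain satisfies

$$d_P(x,x_b)+\sigma_b\le5\sigma_P(x).\tag{6}$$

Afterward, every pair $(P,x)$ satisfies (6) for some leader $b$ with $P_b\supseteq P$, possibly $x$ itself. By Lemma 7, a pattern shared by several pieces comes first in each of its chains. Its leaders are therefore the same in all those pieces.

Suppose the balls of two leaders of one chain intersect, with $b$ selected before $a$. Then $d_{P_a}(x_a,x_b)\le\sigma_a+\sigma_b$. Since (6) failed for $a$, we get $\sigma_b>2\sigma_a$. In particular, leaders of the same pattern have disjoint balls.

Fix a piece. Build the network of Step 2 for its sampled measure, routing each atom through the leaders whose balls contain it. The flow has value κ and sends at least one unit through every leader. By flow integrality, there are κ paths that together visit every leader.

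Define their centers as in Step 2. Within either chain, consecutive leaders $b_1,b_2,\dots$ on a path, ordered by increasing pattern, have intersecting balls. Their radii therefore at least double. The center $c$ of the path satisfies

$$d_{P_{b_i}}(x_{b_i},c)\le\sigma_{b_1}+\sum_{j<i}(\sigma_{b_j}+\sigma_{b_{j+1}})\le4\sigma_{b_i}.\tag{7}$$

Designate one path for each leader. Leaders of the same pattern have different designated paths.

Next, number the paths of every piece by $1,\dots,\kappa$ so that each leader's designated path has the same number in all pieces containing its pattern. To do this, root each tree of the incidence forest at a piece and work outward. A new piece is constrained only by the leaders of its parent pattern. These have distinct numbers and distinct paths, so the numbering extends.

For each attribute $A$, choose a piece containing $\mathcal P_A$. Let $c_k[A]$ be the $A$-value of the center of path $k$ in that piece. Put $C=\{c_1,\dots,c_\kappa\}$.

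If leader $b$ has number $k$, the piece chosen for any $A\in P_b$ contains $P_b$. So (7) gives $d_{P_b}(x_b,c_k)\le4\sigma_b$. By (6), $d_P(x,C)\le d_P(x,x_b)+4\sigma_b\le20\sigma_P(x)$. ∎

*Proof of the positive part of Theorem 2.* Proposition 8 and a union bound over the pieces give

$$\Pr[\sigma_P(x)>Kr]\le2m(h+1)^2\,\delta_P(x,r).$$

Integrate this bound and apply (1) and Proposition 9:

$$\mathbb E\,\mathrm{cost}(C)\le2m(h+1)^2(20K)^z\,\mathrm{OPT}.$$

Lemma 1 and $h\le m$ give ratio $2^{O(zm)}$. The running time is polynomial in the input length and in $|\Omega|\le n^m$. ∎

## 5 APPROXIMATION VIA DYNAMIC PROGRAMMING

Unsquared distances allow more families because they can be approximated in expectation by tree metrics. We first handle categorical tables and then encode tree metrics by categorical attributes.

### 5.1 Categorical Attributes

A family is β-acyclic if and only if its attributes can be deleted one at a time so that, at each deletion, the current sets containing that attribute form a chain [4]; see also [2]. This property is preserved by adding intersections.

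Let $\mathcal H$ be β-acyclic, closed under intersection, and contain $\emptyset$. A *partial tuple* assigns values to some $S\in\mathcal H$, called its *scope*. For $S'\supseteq S$, let $\mathrm{ext}(v,S')$ be the set of extensions of $v$ to $S'$. We write $\varnothing$ for the empty tuple.

**Lemma 10.** *Let ν assign nonnegative integers to partial tuples, with*

$$\nu(v)\ge\sum_{u\in\mathrm{ext}(v,S')}\nu(u)\tag{8}$$

*whenever $S'\in\mathcal H$ contains the scope of $v$. Then there is a multiset of $\nu(\varnothing)$ complete tuples of which at least $\nu(v)$ extend $v$, for every $v$. It can be found in time polynomial in $\nu(\varnothing)$, the number of attributes, $|\mathcal H|$, and the support size of ν.*

*Proof.* We use induction on the number of attributes, the case of none being trivial. Choose $A$ such that the sets containing it form a chain $S_1\subset\dots\subset S_k$. Let $\mathcal H'=\{S\setminus\{A\}:S\in\mathcal H\}$.

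For $S\in\mathcal H'$, let $\hat S$ be the smallest member of $\mathcal H$ with $\hat S\setminus\{A\}=S$. If $S\subseteq S'$, then $\hat S\subseteq\hat S'$, because deleting $A$ from $\hat S\cap\hat S'$ also gives $S$. For $v$ with scope $S\in\mathcal H'$, define

$$\nu'(v)=\sum_{u\in\mathrm{ext}(v,\hat S)}\nu(u).$$

Summing (8) shows that $\nu'$ satisfies (8) on $\mathcal H'$. It agrees with ν on the scopes in $\mathcal H$ that omit $A$. Take the multiset supplied by induction. It remains to assign $A$-values.

Process $i=k,\dots,1$ with the following invariant. After step $i$, for every $v$ on $S_i\setminus\{A\}$ and every value $a$, exactly $\nu(v,a)$ tuples extending $v$ have received $a$.

Before step $i$, at most $\nu(v,a)$ such tuples have received $a$, by the previous invariant and (8). At least $\nu'(v)\ge\sum_a\nu(v,a)$ tuples extend $v$. So enough unassigned tuples remain to establish the invariant. At the end, fill any remaining $A$-values arbitrarily. ∎

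Write $S\lessdot S'$ if $S\subsetneq S'$ and no member of $\mathcal H$ lies strictly between them. Let $\chi(\mathcal H)$ be the largest number of $\lessdot$-chains from $\emptyset$ to any one member. A set of centers *misses* a partial tuple if no center extends it.

**Proposition 11.** *Given a list of partial tuples with weights in $[0,\infty]$, one can find in polynomial time κ centers whose missed weight is at most $\chi(\mathcal H)$ times the minimum.*

*Proof.* Merge duplicates by adding their weights. Add all restrictions of listed tuples to scopes in $\mathcal H$, giving new ones weight zero. In this proof, extensions range over the enlarged list. For $v$ with scope $S$ and $0\le k\le\kappa$, compute

$$F(v,k)=w(v)\,\mathbf 1[k=0]+\sum_{S':\,S\lessdot S'}\ \ \min_{\sum_u k_u\le k}\ \sum_{u\in\mathrm{ext}(v,S')}F(u,k_u).$$

Each minimum is a knapsack recursion over nonnegative integers, so the computation is polynomial.

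Unfold the recursion from $\varnothing$ into a tree. It has one copy of $v$ for each $\lessdot$-chain ending at the scope of $v$. Given any κ centers, we may set each $k_u$ to the number of centers extending $u$. Hence $F(\varnothing,\kappa)$ is at most $\chi(\mathcal H)$ times their missed weight.

Conversely, fix optimal choices in the recursion. Let $\nu(v)$ be the least $k$ such that the state $(v,k)$ is reachable from $(\varnothing,\kappa)$, and let ν be zero off the list. The choices at $(v,\nu(v))$ prove (8) when $S\lessdot S'$. Composing along a chain proves it in general.

Lemma 10 now gives κ centers that miss only tuples with $\nu(v)=0$. The weight of each such tuple is counted at least once in $F(\varnothing,\kappa)$. ∎

*Proof of the positive part of Theorem 4.* For categorical attributes, cost is the number of missed tuples. Apply Proposition 11 with $\mathcal H=\bar{\mathcal P}$ and unit weights, and then Lemma 1. The ratio is at most $(2m)^z\chi(\bar{\mathcal P})$, a constant. ∎

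### 5.2 Arbitrary Metrics with Unsquared Distances

For a set of attributes $S$, write $S^{(\ell)}=S\times\{0,\dots,\ell\}$. The pair $(A,\ell)$ will record attribute $A$ at resolution $\ell$.

**Lemma 12.** *If $\mathcal P$ is γ-acyclic, then $\mathcal H_L=\{S^{(\ell)}:S\in\bar{\mathcal P},\ 0\le\ell\le L\}$ is β-acyclic and closed under intersection. Moreover, $\chi(\mathcal H_L)\le\chi(\bar{\mathcal P})(L+1)^{h-1}$.*

*Proof.* The family $\mathcal H_L$ consists of $\emptyset$ and the intersections of the sets $P^{(\ell)}$ with $P\in\mathcal P$. It therefore suffices to exclude a cycle among those sets.

Suppose they contain a cycle on pairs $(A_j,a_j)$, for $j\in\mathbb Z_k$. Let the set containing exactly the pairs $j$ and $j+1$ come from pattern $S_j$. Rotate the indices so that $a_0$ is largest, and put $B=A_0$.

The two sets containing $(B,a_0)$ have resolution at least every $a_j$. Hence, for $1\le j<k$, we have $A_j\in S_0$ only if $j=1$, and $A_j\in S_{k-1}$ only if $j=k-1$. In particular, $B$ differs from all of $A_1,\dots,A_{k-1}$.

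In the incidence graph between patterns and $A_1,\dots,A_{k-1}$, the patterns $S_0$ and $S_{k-1}$ are distinct and connected, and they have no common neighbor. A shortest path between them is chordless and passes through at least three patterns. Both of its ends contain $B$.

If all patterns on the path contain $B$, the first three form $F_1$. Otherwise, take a maximal run of patterns omitting $B$. This run and its two neighboring patterns form a cycle through $B$. Both outcomes contradict γ-acyclicity.

Finally, a $\lessdot$-step in $\mathcal H_L$ either raises the resolution by one or makes a $\lessdot$-step in $\bar{\mathcal P}$. A chain from $\emptyset$ to a given set is determined by its at most $h$ steps of the second kind and their resolutions. The first of them occurs at resolution 0. This gives the bound on χ. ∎

*Proof of the positive part of Theorem 3.* By [14], for each attribute we can sample in polynomial time an ultrametric $\hat d_A\ge d_A$ with $\mathbb E\,\hat d_A(a,b)\le O(\log n)\,d_A(a,b)$ for all $a,b$. Round its positive values up to powers of two.

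Let $\widehat{\mathrm{OPT}}$ be the optimum for the distances $\hat d_P=\max_{A\in P}\hat d_A$. Then $\mathbb E\,\widehat{\mathrm{OPT}}\le O(m\log n)\,\mathrm{OPT}$. Since $\hat d\ge d$, it suffices to approximate $\widehat{\mathrm{OPT}}$ within $O(\log^{h-1}n)$.

If $\widehat{\mathrm{OPT}}=0$, the categorical algorithm finds a solution of cost zero. Otherwise, guess the largest single distance Λ paid in an optimal solution. There are polynomially many candidates, and $\Lambda\le\widehat{\mathrm{OPT}}$. Put $L=\lceil\log_2n\rceil+1$ and $r_\ell=2^{1-\ell}\Lambda$.

Let the new attribute $(A,\ell)$ record the class of an $A$-value under the equivalence relation $\hat d_A<r_\ell$. Each $t_i$ then gives a partial tuple on $P_i^{(\ell)}$ for every $0\le\ell\le L$. Give it weight $\infty$ if $\ell=0$, and weight $r_\ell$ otherwise. A center set $C$ misses this partial tuple exactly when $\hat d_{P_i}(t_i,C)\ge r_\ell$.

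The optimal solution thus misses weight at most $2\widehat{\mathrm{OPT}}$. Conversely, a center set that misses finite weight $w$ has $\hat d$-cost at most $w+nr_L\le w+\widehat{\mathrm{OPT}}$.

Apply Proposition 11 to $\mathcal H_L$. In a returned center, the classes chosen for $(A,0),\dots,(A,L)$ need not be nested. Take the longest nested prefix and choose an $A$-value from its last class. Every listed partial tuple specifies nested prefixes, so this preserves all matches.

We obtain at most κ points of Ω with $\hat d$-cost at most $(2\chi(\mathcal H_L)+1)\widehat{\mathrm{OPT}}$. Lemmas 12 and 1 complete the proof. ∎

## 6 RELATED WORK

We review work on clustering and on completing tables, and identify the techniques borrowed from each.

### 6.1 Clustering

Lee and Schulman [17] prove zero-cost hardness for clustering points with missing coordinates. Eiben et al. [11] and Braverman et al. [3] give approximation schemes when both κ and the number of nulls per tuple are small. Soheil et al. [20] study binary k-center through structural parameters of the row–column graph of observed entries. Here κ is unrestricted, and only the family of patterns is constrained.

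The closest earlier result is due to Chakrabarty, Conroy and Sarkar [5], who choose one set of centers for several metrics. They obtain constant factors for two metrics and rule out any finite factor for three arbitrary metrics. Their algorithm covers our two-pattern case. Deng, Li and Rabani [10] find a similar division between two and three time steps for dynamic points. Our distances are projections of one product space, and the way the patterns overlap decides tractability.

Section 4 builds on established rounding ideas. These are filtering [18, 19], passing through a solution with bounded denominators [6, 16], and rounding that preserves nested sums [7]. The new steps are the choice of anchors across nested patterns, the one-sided estimate (4), and the partner argument. Together they allow flow paths to be recombined at constant loss. Section 5 uses the tree embeddings of [14] and a recursion modeled on k-median algorithms for trees [22].

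### 6.2 Imputing

Sun et al. [21] introduce the SCI formulation. The k-POD method [8] optimizes the squared objective by alternating imputation and clustering. Minimizing the number of distinct rows in a completion, which is our zero-cost case, is studied under other parameters by Ganian et al. [15]. Eriksson et al. [12] solve such a problem for contiguous sequencing reads by covering them with paths. Their idea is close to the flow in Proposition 9.

The degrees of acyclicity come from database theory [13]. Atserias and Kolaitis [1] show that the weaker notion of α-acyclicity governs the reconstruction of a multiset of tuples from exact marginals. Lemma 10 is a counterpart for lower bounds on marginals.

## 7 CONCLUSIONS

For every fixed family of missingness patterns, we have determined whether SCI can be approximated without exceeding its center budget. The boundary is (1) the zigzag condition for powers above one, (2) γ-acyclicity for unsquared distances, and (3) β-acyclicity for categorical tables. For instance, the family $\{BX,BY,BZ\}$ has an $O(\log^2n)$-approximation for k-median, while a polynomial ratio for k-means is NP-hard.

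Three questions remain open. For unsquared distances, we do not know which γ-acyclic families outside the zigzag class admit a constant factor. For squared distances, restricting every attribute to a single real number may enlarge the tractable class. Finally, our algorithms do not cover narrowed candidate lists for individual nulls, which [21] also permits.
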